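# Optimal Top-k Certificates for Rank-Smoothed Interpretation Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rényi-Robust-Smooth (Liu et al., 2021) averages rank scores over noisy copies of an image and derives from the averaged map a sufficient condition for top-$k$ robustness. We replace that condition by one that is necessary and sufficient for certification from the map. This has three consequences. First, we obtain the optimal certificate for every scoring vector, every overlap ratio and every noise distribution, together with the optimal threshold under Rényi differential privacy. Second, the certificate is tractable. It is a convex program in at most $2n$ variables, solvable in polynomial time for Gaussian and Laplacian noise, and it has explicit forms for full overlap and for pure differential privacy. Third, the gain is large. On maps with $n$ pixels, the certified radius can be $\Omega(n^{3/2})$ times that of Liu et al. and simultaneously $\Omega(n)$ times those of the Sparsified SmoothGrad and MultiGuard bounds.

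**Keywords:** Differential Privacy, Robustness, Interpretation, Randomized Smoothing, Majorization

## 1 Introduction

An interpretation map scores the pixels of an image by their influence on a prediction. A small perturbation can move the highest scores to other pixels without affecting the prediction [2]. Liu et al. [1] defend against this by voting. Each noisy copy of the image ranks the pixels, rank $j$ earns a score $v_j$, and the scores are averaged into a map $m$. Their main result computes from $m$ an attack size below which a fraction $\beta$ of the top $k$ pixels is preserved.

**A Motivating Example.** Take Borda scores, $k=n/2$, $\beta=1$, and Gaussian noise of level $\sigma$. Suppose that all votes agree, except that a quarter of them interchange ranks $k$ and $k+1$. The bound of [1] certifies an $\ell_2$ radius of $O(\sigma n^{-3/2})$, and the bounds of [3, 4] certify $O(\sigma/n)$. Yet the map alone shows that these two pixels never leave these two ranks, and this certifies a radius of $0.67\sigma$. The earlier bounds miss it because they ignore the ranks already taken by other pixels.

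**What is the largest attack against which a given map can be certified?**

**Our main theoretical contribution** is an exact answer. Theorem 1 computes the worst case over all base interpreters consistent with $m$, and Theorem 3 does the same when only a Rényi differential privacy (RDP) guarantee is known. Whenever our condition fails, some interpreter with the same map is successfully attacked. Hence no valid certificate computed from $m$ is larger, on any instance. Theorem 4 solves the case $\beta=1$ up to a single scalar minimization, which extends the tight bound of Cohen et al. [5] from plurality voting to all scoring rules. Theorem 5 solves pure differential privacy for all $\beta$.

**Quantitatively,** Section 5 proves the separations stated in the abstract. It also shows that two claims of [1] need correction: the threshold for more than one replaced pixel, and the radius for $\ell_d$ attacks with $d>2$.

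**Related Works.** Levine et al. [3] certify top-$k$ overlap by applying the Neyman–Pearson lemma to one pixel at a time, and Anani et al. [8] certify individual pixels. Hu et al. [7] use a Rényi analysis like that of [1] for attention maps. Tight Gaussian certificates are known when each vote names one label and one label is to be protected [5, 6]. The closest work on sets is MultiGuard [4], which treats 0/1 scores and also bounds sums over blocks of labels. We show that it is not tight.

Several of our tools are standard. Lagrangian duality was applied to smoothed classifiers in [9, 10]. Theorem 3 is a polytope analogue of the dual form of Matsumoto's maximal $f$-divergence [11]. The level-set argument for Theorem 5 comes from polymatroid intersection [12]. The dependence on dimension for $d>2$ is known from [13, 14, 15].

## 2 Preliminaries

**Scores.** Fix $v_1\ge\dots\ge v_n\ge0$ with sum $1$. Write $V(s)=v_1+\dots+v_s$ and $y(S)=\sum_{i\in S}y_i$. By Rado's theorem [16], the convex hull of the permutations of $v$ is
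$$\Pi=\{y:\ y([n])=1,\ \ y(S)\le V(|S|)\text{ for all }S\}.$$
Its support function is $h(y)=\sum_jv_jy_{(j)}$, where $y_{(1)}\ge\dots\ge y_{(n)}$ are the sorted entries. The *deficit* of a set $S$ at $y\in\Pi$ is $\Delta_y(S)=V(|S|)-y(S)\ge0$.

**Smoothed Maps.** Let $P$ and $Q$ be the laws of the noisy image at $x$ and at the perturbed input $\tilde x=x+\delta$. A base interpreter, followed by rank scoring, sends an image $z$ to a permutation $F(z)$ of $v$. The expected maps are $m=\mathbb E_PF$ and $\tilde m=\mathbb E_QF$. We label the pixels so that $m_1\ge\dots\ge m_n$, and we abbreviate $\Delta=\Delta_m$.

A *field* is any measurable $F$ with values in $\Pi$. Allowing all fields does not change the problem. A randomized ranking can be replaced by its conditional mean, and every field is such a conditional mean. Moreover, under finitely many atomless measures, a randomized rule with finitely many outputs can be replaced by a deterministic rule with the same output laws [17]. So when the noise has a density, every pair $(\mathbb E_PF,\mathbb E_QF)$ is produced by a deterministic base interpreter.

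**Measure of Robustness.** The map is *$\beta$-top-$k$ robust* if, for every permitted $\delta$, every top-$k$ set of $\tilde m$ contains at least $\beta k$ elements of $[k]$. Thus ties favor the attacker. A violation requires $k_0=\lfloor(1-\beta)k\rfloor+1$ replacements. We assume $k_0\le\min(k,n-k)$, since otherwise none is possible. Define
$$\operatorname{mar}(y)=\max_{A',B'}\Big(\min_{j\in B'}y_j-\max_{i\in A'}y_i\Big),$$
where $A'\subseteq[k]$ and $B'\subseteq[n]\setminus[k]$ have size $k_0$.

A violation occurs exactly when $\operatorname{mar}(\tilde m)\ge0$. In one direction, take the lost and the gained pixels. In the other, break ties so that $B'$ precedes $A'$. The top $k$ then contains all of $B'$ or none of $A'$.

**Rényi Differential Privacy.** A randomized ranking is *$(\alpha,\epsilon,L)$-RDP* if its output laws $p,q$ at any two inputs within distance $L$ satisfy
$$D_\alpha(p\|q)=\frac1{\alpha-1}\ln\sum_f p_f^\alpha q_f^{1-\alpha}\le\epsilon .$$
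For $\alpha=\infty$ the condition is $p\le e^\epsilon q$. The condition applies to both orders of the inputs and is preserved by post-processing [19].

**Definition 1 (Worst-Case Margin).** An *information set* is a nonempty set $M=\{y\in\Pi:\underline m\le y\le\overline m\}$, where $\underline m$ and $\overline m$ are nonincreasing vectors. Its worst-case margin is
$$\Gamma(M;P,Q)=\sup\{\operatorname{mar}(\mathbb E_QF):\ F\text{ a field},\ \mathbb E_PF\in M\}.$$

Unless stated otherwise, $M=\{m\}$. Larger sets account for sampling error.

## 3 The Certification Method

We leave the smoothing procedure of [1] unchanged and replace only its certificate. Let
$$A=\{k-k_0+1,\dots,k\},\qquad B=\{k+1,\dots,k+k_0\}.$$
Let $\mathcal W$ consist of all differences $w=w^+-w^-$, where $w^+$ and $w^-$ are probability vectors supported on $B$ and $A$, respectively. If $P,Q$ have densities $p,q$ with respect to a measure $\nu$, put
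$$\Lambda(u,w)=\int h(pu+qw)\,d\nu-\min_{y\in M}\langle u,y\rangle,\qquad u\in\mathbb R^n,\ w\in\mathcal W .$$
This function is convex.

> **Algorithm 1: Certifying a rank-smoothed map**
>
> **Inputs:** base interpreter, $v$, $x$, $k$, $\beta$, attack size $L$, number of samples $T$, error probability $\zeta$.
>
> 1. Average the scores of $T$ independent noisy rankings to get $\hat m$. Relabel the pixels so that $\hat m$ is nonincreasing.
> 2. Set $\eta=(v_1-v_n)\sqrt{\ln(2n/\zeta)/(2T)}$ and $M=\{y\in\Pi:\|y-\hat m\|_\infty\le\eta\}$.
> 3. Let $Q$ correspond to the worst perturbation of size $L$ given by Lemma 6.
> 4. Minimize $\Lambda$. **Output** "certified" if a negative value is found.

## 4 The Method with Optimal Certifiable Robustness

Section 4.1 treats the expected map, and Section 4.2 treats sampling and running time.

### 4.1 Certificates for the Expected Map

**Theorem 1 (Noise $\leftrightarrow$ $\beta$-top-$k$ robustness).** *For all $v,k,\beta,M,P,Q$, the supremum in Definition 1 is attained, and*
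$$\Gamma(M;P,Q)=\inf_{u\in\mathbb R^n,\ w\in\mathcal W}\Lambda(u,w).$$
*Consequently, if $\Lambda$ takes a negative value, no interpreter with clean map in $M$ suffers a violation under $Q$. Otherwise some such interpreter does.*

The margin is a maximum over exponentially many pairs $(A',B')$, and the attacker may reorder the pixels. The following lemma reduces the problem to one pair.

**Lemma 2 (Exchange).** *For every field $F$ with $\mathbb E_PF\in M$, there is a field $F'$ with $\mathbb E_PF'\in M$ and*
$$\min_{j\in B}\mathbb E_QF'_j-\max_{i\in A}\mathbb E_QF'_i\ \ge\ \operatorname{mar}(\mathbb E_QF).$$

*Proof.* We first show that for any $i<j$, we can change only coordinates $i$ and $j$ so that the clean map stays in $M$ and, pointwise,
$$F'_i\ge F_j,\qquad F'_j\le F_i.\tag{1}$$
If $\mathbb E_PF_i\le\mathbb E_PF_j$, swap the two coordinates. The clean map stays in $M$ because $\underline m$ and $\overline m$ are nonincreasing.

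Otherwise let $X=F_i-F_j$. Put $\theta=1$ on $\{X\le0\}$ and $\theta=\mathbb E_PX_-/\mathbb E_PX_+\in[0,1)$ on $\{X>0\}$. Define $F'_i=F_i-\theta X$ and $F'_j=F_j+\theta X$. Then $F'$ is a convex combination of $F$ and its swap, so it lies in $\Pi$. The clean map is unchanged because $\mathbb E_P[\theta X]=0$, and (1) holds because $\theta X\le X$.

Now let $(A',B')$ attain the margin.

- If $i<j\le k$ with $i\in A'$ and $j\notin A'$, apply (1) and replace $i$ by $j$ in $A'$.
- If $k<i<j$ with $j\in B'$ and $i\notin B'$, apply (1) and replace $j$ by $i$ in $B'$.

Neither step decreases $\min_{B'}\mathbb E_QF-\max_{A'}\mathbb E_QF$. Each step moves an index toward the cut, so the process ends at $(A,B)$. ∎

*Proof of Theorem 1.* Fields form a convex, weakly compact subset of $L^2(P+Q;\mathbb R^n)$. Hence $Z=\{(\mathbb E_PF,\mathbb E_QF)\}$ is convex and compact, which gives attainment. Maximizing pointwise shows that the support function of $Z$ is $(u,w)\mapsto\int h(pu+qw)\,d\nu$. By Lemma 2,
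$$\Gamma=\max_{(y,\tilde y)\in Z}\ \inf_{u\in\mathbb R^n,\,w\in\mathcal W}\Big[\langle u,y\rangle-\min_{y'\in M}\langle u,y'\rangle+\langle w,\tilde y\rangle\Big].$$
Indeed, the terms in $u$ have infimum $0$ if $y\in M$ and $-\infty$ otherwise, while the term in $w$ has minimum $\min_B\tilde y-\max_A\tilde y$. The bracket is continuous, affine in $(y,\tilde y)$ and convex in $(u,w)$. Since $Z$ is compact, the minimax theorem exchanges the maximum and the infimum. ∎

Next we find the optimal replacement for the threshold in [1, Theorem 2]. Let $\mathcal F$ be the set of probability vectors $y$ with $\min_By\ge\max_Ay$.

**Theorem 3 (RDP $\leftrightarrow$ $\beta$-top-$k$ robustness).** *For $1<\alpha<\infty$, define $\epsilon^*(\alpha)$ by*
$$e^{(\alpha-1)\epsilon^*(\alpha)}=\sup\Big\{\langle u,m\rangle+\min_{y\in\mathcal F}\langle w,y\rangle\Big\},$$
*where the supremum is over $u,w\in\mathbb R^n$ and $\lambda\in[0,1]$ such that*
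$$h(u+tw)\le\lambda t^\alpha+(1-\lambda)t^{1-\alpha}\quad\text{for all }t>0.\tag{2}$$
*For $L>0$, all $(\alpha,\epsilon,L)$-RDP randomized rankings with expected map $m$ at $x$ are $\beta$-top-$k$ robust there to attacks of size $L$ if and only if $\epsilon<\epsilon^*(\alpha)$.*

*Proof.* Put $s=e^{(\alpha-1)\epsilon}$. For nonnegative weights $p,q$ on the vertices $f$ of $\Pi$, let
$$S_0=\sum_f p_f^\alpha q_f^{1-\alpha},\qquad S_1=\sum_f q_f^\alpha p_f^{1-\alpha}.$$
With their lower semicontinuous extensions to zero weights, both are convex and positively homogeneous.

Suppose a violation occurs. By Lemma 2 and post-processing, there are laws $p,q$ with means $m$ and $\tilde m\in\mathcal F$ and with $S_0,S_1\le s$. In particular they have the same support. Applying (2) at $t=q_f/p_f$ gives
$$\langle u,m\rangle+\langle w,\tilde m\rangle=\sum_fp_f\Big\langle u+\frac{q_f}{p_f}w,\,f\Big\rangle\le\lambda S_1+(1-\lambda)S_0\le s .$$
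Hence $\epsilon\ge\epsilon^*(\alpha)$.

Conversely, suppose no violation is possible. Consider the convex cone
$$\mathcal C=\Big\{\Big(\sum_f p_ff,\ \sum_f q_ff,\ s_0,\ s_1\Big):\ p,q\ge0,\ s_0\ge S_0,\ s_1\ge S_1\Big\}.$$
It is closed, because its first two components determine the total masses of $p$ and $q$, and $S_0,S_1$ are lower semicontinuous. It is disjoint from the compact convex set $\{m\}\times\mathcal F\times\{(s,s)\}$. Otherwise the ranking with law $p$ at $x$ and law $q$ at every other input would be RDP and would suffer a violation.

Strict separation gives a functional $\langle u,y\rangle+\langle w,\tilde y\rangle-\lambda_0s_0-\lambda_1s_1$ that is nonpositive on $\mathcal C$ and satisfies
$$\langle u,m\rangle+\min_{y\in\mathcal F}\langle w,y\rangle>(\lambda_0+\lambda_1)s.$$
Since $s_0,s_1$ can be increased within $\mathcal C$, we have $\lambda_0,\lambda_1\ge0$. Both properties survive a small increase of $\lambda_0$, so we may normalize to $\lambda_0+\lambda_1=1$. Taking $p$ to be a unit mass at one vertex and $q=tp$ yields (2) with $\lambda=\lambda_1$. Thus $\epsilon<\epsilon^*(\alpha)$. ∎

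We now eliminate the high-dimensional optimization in two main cases. Let $I,J$ be disjoint sets of the same size $s\ge1$. For $0\le c\le n-2s$, let $C_c$ consist of the first $c$ pixels outside $I\cup J$. Let $W_c=V(c+s)-V(c)$ be the total score of the $s$ ranks following rank $c$. For $t\in[0,1]$, define
$$H(t)=\min_c\big[\Delta(C_c)+tW_c\big]+\min_c\big[\Delta(C_c\cup I\cup J)-tW_{c+s}\big].$$
This piecewise linear function does not depend on the noise.

**Theorem 4 (Explicit form for $\beta=1$).** *Let $Q\ll P$ and $\ell=dQ/dP$. Every field with clean map $m$ satisfies*
$$\tilde m(J)-\tilde m(I)\le\Xi(I,J):=\inf_{\lambda\in\mathbb R}\Big\{\int_0^\infty H\big(P(|\ell-\lambda|>y)\big)\,dy-\lambda\big(m(I)-m(J)\big)\Big\}.$$
*Equality is attained if $m$ is constant on $I$ and constant on $J$. In particular, for $\beta=1$ and every $v$, $k$ and $m$,*
$$\Gamma=\Xi(\{k\},\{k+1\}).$$

The first minimum in $H$ limits how far a block can climb, given the scores of the other pixels. The second limits how far it can fall. For general $\beta$, Lemma 2 shows that any $I\subseteq A$ and $J\subseteq B$ of equal size with $\Xi(I,J)<0$ certify robustness. The proof is in Appendix A.

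For pure differential privacy, let $I\subseteq A$, $J\subseteq B$ and $C\subseteq[n]\setminus(I\cup J)$, and put
$$f(C,I,J)=m(J)-m(I)+(1-e^{-\epsilon})\Delta(C\cup J)+(e^\epsilon-1)\Delta(C\cup I).$$
For $0\le i,j\le k_0$, take $I$ to be the first $i$ pixels of $A$ and $J$ the last $j$ pixels of $B$. Let $f_{ij}$ be the minimum of $f(C,I,J)$ over initial segments $C$ of the remaining pixels. Prefix sums give all $f_{ij}$ in $O(nk_0^2)$ operations.

**Theorem 5 (Explicit form for $\alpha=\infty$).** *Let $\epsilon,L>0$. Some $(\infty,\epsilon,L)$-RDP randomized ranking with expected map $m$ suffers a violation if and only if there is a real $\tau$ with*
$$(j-i)\tau\le f_{ij}\quad\text{for all }0\le i,j\le k_0.$$

The proof is in Appendix B. It remains to pass from one perturbation to an $\ell_d$ ball. This step uses known comparisons of shifted noise [5, 15].

**Lemma 6 (Attack size $\to$ worst perturbation).** *Let the noise have i.i.d. coordinates with a positive, symmetric, log-concave density, such as a generalized normal density of shape $b\ge1$. Over $\|\delta\|_d\le L$, the value $\Gamma$ is maximized by $\delta=Le_1$ if $d=1$, and by $\delta=(L,\dots,L)$ if $d=\infty$. For Gaussian noise and any $d$, it is maximized by any $\delta$ of largest Euclidean norm.*

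*Proof.* Applying one Markov kernel to both $P$ and $Q$ cannot increase $\Gamma$, since the kernel can be absorbed into the field. By Blackwell's theorem [18], one pair of laws can be mapped to another by a kernel exactly when its most powerful test has at least as much power at every level.

Let $\Psi$ be the distribution function of one noise coordinate. A shift by $a$ in one coordinate has a monotone likelihood ratio, so its optimal power at level $t$ is $\Psi(\Psi^{-1}(t)+|a|)$. For $d=\infty$, take the product of the resulting one-dimensional kernels. For $d=1$, shifting one coordinate at a time bounds the power by $\Psi(\Psi^{-1}(t)+L)$, which $Le_1$ attains. For Gaussian noise, the optimal power is $\Phi(\Phi^{-1}(t)+\|\delta\|_2/\sigma)$, where $\Phi$ is the standard normal distribution function. ∎

Let $\rho_{\rm Gau}$ be the supremum of the $\rho\ge0$ with $\Gamma(M;\mathcal N(0,1),\mathcal N(\rho,1))<0$, or $0$ if there is none. Define $\rho_{\rm Lap}$ in the same way for the Laplace law of unit scale. Theorem 1 and Lemma 6 give Table 1.

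| Attack | Noise (standard deviation $\sigma$) | Optimal certifiable radius |
|---|---|---|
| $d=1$ | Laplacian | $\sigma\rho_{\rm Lap}/\sqrt2$ |
| $d\in[1,2]$ | Gaussian | $\sigma\rho_{\rm Gau}$ |
| $d\in(2,\infty]$ | Gaussian | $\sigma n^{1/d-1/2}\rho_{\rm Gau}$ |
| $d=\infty$ | Generalized normal, $b\ge1$ | $\sup\{L:\ \Gamma<0\text{ at }\delta=(L,\dots,L)\}$ |

*Table 1: Every smaller attack size is certified. At every larger size, some interpreter with the same map is broken.*

Theorem 5 also determines the first row within a factor of two. If $\epsilon_\infty$ is the threshold it defines, then
$$\epsilon_\infty\le\rho_{\rm Lap}\le2\ln\frac{1+e^{\epsilon_\infty}}2\le2\epsilon_\infty .$$
For the lower bound, a Laplace shift by $\rho$ has likelihood ratio in $[e^{-\rho},e^\rho]$. For the upper bound, thresholding at $\rho/2$ produces the extremal two-point pair of Appendix B, with $1/(1+e^\epsilon)=e^{-\rho/2}/2$.

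### 4.2 The Trade-off between Robustness and Computation

We count arithmetic operations and evaluations of $\exp$, $\ln$ and $\Phi$ at unit cost.

**Theorem 7 (Samples and time).**

*(i) With probability at least $1-\zeta$, both of the following hold. A certificate issued by Algorithm 1 is valid for the overlap between the top $k$ of $\hat m$ and the top $k$ of every attacked expected map. Also, if $\Lambda(u,w)=-\kappa<0$ for the true sorted map and $2\eta\|u\|_1<\kappa$, then $(u,w)$ gives a negative value in Algorithm 1.*

*(ii) For a one-dimensional Gaussian or Laplace shift $\rho$ and any $\gamma\in(0,1)$, a pair with $\Lambda(u,w)\le\Gamma+\gamma$ can be found in time polynomial in $n$, $\rho$ and $\ln(1/\gamma)$.*

The proof is in Appendix C. Every negative value is already a certificate, so the minimization can be stopped early without loss of validity.

## 5 Comparison with Earlier Certificates

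We compare $\ell_2$ radii under Gaussian noise with $\sigma=1$. The radius of [1] is $\rho_{\rm R}=\sup_{\alpha>1}\sqrt{2\epsilon_{\rm robust}(\alpha)/\alpha}$, where
$$\epsilon_{\rm robust}(\alpha)=-\ln\Big[2k_0\Big(\frac1{2k_0}\sum_{i\in A\cup B}m_i^{1-\alpha}\Big)^{\frac1{1-\alpha}}+1-m(A\cup B)\Big].$$
Here we use the $2k_0$ indices described in the text of [1]. The single-pixel bound of [3] gives
$$\rho_{\rm pair}=\tfrac12\big[\Phi^{-1}(m_{k-k_0+1}/v_1)-\Phi^{-1}(m_{k+k_0}/v_1)\big].$$
MultiGuard [4] adds the block bounds $\tilde m(I)\ge\Phi(\Phi^{-1}(m(I))-\rho)$ and $\tilde m(J)\le\Phi(\Phi^{-1}(m(J))+\rho)$ for $I\subseteq A$ and $J\subseteq B$. These are stated for 0/1 scores but hold for every $v$. Call the resulting radius $\rho_{\rm MG}$.

### 5.1 Size of the Improvement

A single deficit already gives a useful bound.

**Lemma 8.** *Let $G=v(A)-v(B)$ and $R=V(k_0)+V(n-k_0)-1$. If $2\Delta([k])<G$, then*
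$$\rho_{\rm Gau}\ge\Phi^{-1}\Big(\frac G{R+G}\Big)-\Phi^{-1}\Big(\frac{2\Delta([k])}{R+G}\Big).$$

*Proof.* The variable $\xi=F(B)-F(A)$ is at most $R$. Also,
$$\xi=F([k+k_0])+F([k-k_0])-2F([k])\le2\Delta_F([k])-G.$$
So $(\xi+G)_+/(R+G)$ is a test of level at most $2\Delta([k])/(R+G)$. By Lemma 2, a violation yields a field with $\mathbb E_Q\xi\ge0$, and then this test has power at least $G/(R+G)$. Now apply the Gaussian power formula. ∎

**Theorem 9 (Separations).**

*(i) Let $v$ be positive and strictly decreasing, as the sigmoid scores of [1] are, and let $k_0<k$. As $m\to v$, we have $\rho_{\rm Gau}\to\infty$, while $\rho_{\rm R}$, $\rho_{\rm pair}$ and $\rho_{\rm MG}$ stay bounded.*

*(ii) In the motivating example, $\rho_{\rm Gau}=\Phi^{-1}(3/4)$, while $\rho_{\rm pair}=\rho_{\rm MG}=O(1/n)$ and $\rho_{\rm R}=O(n^{-3/2})$. Moreover, $\epsilon^*(\alpha)\ge\frac12\ln\frac43$, while $\epsilon_{\rm robust}(\alpha)=O(\alpha/n^3)$.*

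*(iii) For normalized 0/1 scores, there are maps with $\rho_{\rm Gau}=\Phi^{-1}(2/3)$, while $\rho_{\rm pair}=\rho_{\rm MG}=O(1/\sqrt{\ln n})$ and $\rho_{\rm R}=O(n^{-1/2})$.*

*Proof.* We use two observations. First, $\epsilon_{\rm robust}\le-\ln(1-m(A\cup B))$. Second, a block of at most $1/v_1$ equal entries adds nothing to the single-pixel bound. This holds because $t\mapsto\Phi(\Phi^{-1}(t)-\rho)$ is convex, $t\mapsto\Phi(\Phi^{-1}(t)+\rho)$ is concave, and both vanish at $0$.

(i) Lemma 8 gives $\rho_{\rm Gau}\to\infty$. Since pixel $1$ lies outside $A\cup B$, the quantity $m(A\cup B)$ and all arguments of $\Phi^{-1}$ in the earlier bounds converge to points of $(0,1)$.

(ii) Here $v_j=(n-j)/\binom n2$, and $m$ is $\frac34v$ plus $\frac14$ times $v$ with entries $k,k+1$ swapped. The deficits of $[k-1]$ and $[k+1]$ vanish at $m$, so they vanish almost surely at $F$. Hence $F_k+F_{k+1}=v_k+v_{k+1}$, and both entries are at most $v_k$.

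Therefore $(F_{k+1}-v_{k+1})/(v_k-v_{k+1})$ is a test of level $1/4$, and every such test arises from a field. The inequality $\tilde m_{k+1}\ge\tilde m_k$ says that its power is at least $1/2$. With Lemma 2 this gives $\rho_{\rm Gau}$. It also gives $\epsilon^*(\alpha)\ge D_{\rm KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac14))=\frac12\ln\frac43$.

The ratios $m_k/v_1$ and $m_{k+1}/v_1$ tend to $1/2$ and differ by $1/(2(n-1))$, so $\rho_{\rm pair}=\rho_{\rm MG}=O(1/n)$. Write $m_k,m_{k+1}=a(1\pm\tanh y)$, where $a$ and $y$ are $\Theta(1/n)$. Their power mean of order $1-\alpha$ is
$$\frac{a}{\cosh y}\,\big[\cosh((\alpha-1)y)\big]^{-1/(\alpha-1)}\ge ae^{-\alpha y^2/2}\ge a\Big(1-\frac{\alpha y^2}2\Big).$$
Thus $\epsilon_{\rm robust}\le a\alpha y^2/(1-2a)=O(\alpha/n^3)$, and $\rho_{\rm R}=O(n^{-3/2})$.

(iii) Take $n=3s$, $k=2s$, $k_0=s$, and $v$ uniform on the first $s+1$ ranks. Let $(s+1)m$ equal $1$ on $[s]$, $2/(3s)$ on $A$, and $1/(3s)$ on $B$. Then $\Delta([s])=0$, so $(s+1)F(A\cup B)=1$ almost surely. Hence $(s+1)F(B)$ is a test of level $1/3$, and a violation on $(A,B)$ needs power at least $1/2$. Spreading the scores evenly within $A$ and within $B$ shows that this power suffices.

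The remaining claims follow from the two observations and from $\Phi^{-1}(2t)-\Phi^{-1}(t)=O(1/\sqrt{\ln(1/t)})$ as $t\to0$. ∎

### 5.2 Two Corrections

By optimality, a formula can exceed ours only where it is invalid. This happens to [1] in two places.

**Several replaced pixels.** Take $v=e_1$, $n=4$, $k=2$, $\beta=1/2$ and $m=(0.7,0.1,0.1,0.1)$. Then $\epsilon_{\rm robust}(2)=\ln(55/28)>\ln1.96$. The map $\tilde m=(0.27,0.19,0.27,0.27)$ has $\{3,4\}$ as a top-2 set, yet $D_2(m\|\tilde m)$ and $D_2(\tilde m\|m)$ are both below $\ln1.95$. A small perturbation removes the ties. The argument in [1] makes all entries in $A\cup B$ equal, which an attacker need not do.

**Attacks with $d>2$.** For fixed $d>2$, the last row of [1, Table 1] gives a radius independent of $n$. Take $v=e_1$ and $k=\beta=1$. Vote for pixel $1$ if $\sum_i(z_i-x_i)\le2\sigma\sqrt n$, and for pixel $2$ otherwise. Chebyshev's inequality gives $m_1\ge3/4$, so the claimed radius is at least a constant times $\sigma$. But adding $4\sigma/\sqrt n$ to every coordinate gives $\tilde m_2\ge3/4$, and this perturbation has $\ell_d$ norm $4\sigma n^{1/d-1/2}\to0$. This is the obstruction of [13, 14].

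## 6 Conclusions

We determined exactly how much top-$k$ robustness a rank-smoothed map implies, both for a known noise distribution and under an RDP guarantee. The certificate needs no additional model evaluations and can exceed earlier radii by polynomial factors. Its optimality is among certificates that see the base interpreter only through the map or a confidence box around it. Further information about the interpreter could certify more. We have not measured the gain on trained networks.

## Appendix A Proof of Theorem 4

Write $H=H_1+H_2$ for the two minima, and put $\xi=F(J)-F(I)$. Both minima are concave. Both vanish at $t=0$, as the choices $c=0$ and $c=n-2s$ show. We call the pixels outside $I\cup J$ *passive*.

**Step 1: The upper bound.** For $K\in\{I,J\}$, the constraint $F(C_c\cup K)\le V(c+s)$ gives
$$F(K)\le W_c+\Delta_F(C_c).$$
Subtracting the same constraint for the other block from $F(C_{c'}\cup I\cup J)$ gives
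$$F(K)\ge W_{c'+s}-\Delta_F(C_{c'}\cup I\cup J).$$
So $|\xi|$ is at most the difference of these two bounds. Deficits are nonnegative, and $\mathbb E_P\Delta_F(S)=\Delta(S)$. Minimizing over $c$ and $c'$, we obtain $\mathbb E_P[|\xi|\mathbf 1_E]\le H(P(E))$ for every event $E$. Therefore
$$\mathbb E_Q\xi-\lambda\mathbb E_P\xi=\mathbb E_P[(\ell-\lambda)\xi]\le\int_0^\infty H\big(P(|\ell-\lambda|>y)\big)\,dy.\tag{3}$$
Since $\mathbb E_P\xi=m(J)-m(I)$, the inequality follows.

**Step 2: A family of rankings.** Let $c^*$ minimize $\phi(c)=\Delta(C_c)+W_c$. The expressions minimized in $H_1$ and $H_2$ equal, respectively,
$$\phi(c)-(1-t)W_c\qquad\text{and}\qquad\phi(c)+(1-t)W_{c+s}-m(I\cup J).$$
As $W_c$ is nonincreasing, they have minimizers $c_1(t)\le c^*\le c_2(t)$, which we choose measurably. Also $H_1(1)-H_2(1)=m(I\cup J)$.

For each $t$, list the passive pixels in their original order. Insert one block after the first $c_1(t)$ passive pixels, and insert the other block below it, after the first $c_2(t)$ passive pixels. For almost every $t$, the upper block earns $W_{c_1(t)}=H_1'(t)$ and the lower block earns $W_{c_2(t)+s}=-H_2'(t)$. Hence $|\xi|=H'(t)$. For $t$ uniform on $[0,1]$, the two blocks together earn $m(I\cup J)$ on average. Neither these facts nor the passive scores depend on which block is the upper one.

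**Step 3: Matching the passive scores.** We claim that $\mathbb EF(C_c)\ge m(C_c)$ for every $c$.

Let $c\le c^*$. The lower block comes after $C_c$. If $c_1(t)\ge c$, the deficit of $C_c$ is zero. Otherwise $C_c$ and the upper block fill the first $c+s$ ranks, and the deficit is $W_{c_1(t)}-W_c$. By concavity,
$$\mathbb E\Delta_F(C_c)=\int_0^1(H_1'(t)-W_c)_+\,dt=\max_t\,[H_1(t)-tW_c]\le\Delta(C_c).$$

Let $c\ge c^*$. If $c_2(t)\le c$, the deficit of $C_c\cup I\cup J$ is zero. Otherwise $C_c$ and the upper block fill the first $c+s$ ranks, and that deficit is $W_{c+s}-W_{c_2(t)+s}$. Hence
$$\mathbb E\Delta_F(C_c\cup I\cup J)=\int_0^1(H_2'(t)+W_{c+s})_+\,dt=\max_t\,[H_2(t)+tW_{c+s}]\le\Delta(C_c\cup I\cup J).$$
Since $\mathbb EF(I\cup J)=m(I\cup J)$, the claim holds in both cases, with equality at $c=n-2s$.

Thus the vector of mean passive scores majorizes the passive part of $m$. By Rado's theorem, the latter is a convex combination of permutations of the former. An independent random permutation of the passive pixels therefore makes their means exactly those of $m$, without changing $\xi$.

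**Step 4: Equality.** Fix $\lambda$. Using an independent seed to break ties, construct a variable $t$ that is uniform under $P$ and of which $|\ell-\lambda|$ is a nonincreasing function. Use the rankings above, with $J$ as the upper block exactly when $\ell>\lambda$. Then $(\ell-\lambda)\xi=|\ell-\lambda|H'(t)$, so (3) is an equality. Averaging out the seeds gives a field with the same expectations.

Let $\mathcal K$ be the set of pairs $(\mathbb E_P\xi,\mathbb E_Q\xi)$ over all fields whose passive means under $P$ agree with $m$. It is convex and compact, being a linear image of a slice of $Z$. The constant field $m$ shows that the constraint below is feasible. By the minimax theorem and the construction just given,
$$\max\{y_2:\ y\in\mathcal K,\ y_1=m(J)-m(I)\}=\inf_\lambda\Big[\max_{y\in\mathcal K}(y_2-\lambda y_1)-\lambda\big(m(I)-m(J)\big)\Big]\ge\Xi(I,J).$$
A maximizing field has $\mathbb E_PF(I)=m(I)$ and $\mathbb E_PF(J)=m(J)$, since both the sum and the difference of these totals are correct. Average its coordinates within $I$ and within $J$. If $m$ is constant on each block, the resulting field has clean map $m$ and attains $\Xi(I,J)$.

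For $\beta=1$, we have $A=\{k\}$ and $B=\{k+1\}$, so Lemma 2 gives the last assertion. ∎

## Appendix B Proof of Theorem 5

**Reduction to sorted sets.** Fix the sizes of $C$, $I$ and $J$. Up to a constant,
$$f(C,I,J)=-e^\epsilon m(I)-(e^\epsilon-e^{-\epsilon})m(C)+e^{-\epsilon}m(J).$$
The coefficients increase in the order $I$, $C$, unused pixels, $J$. By exchanging the roles of two pixels at a time, we may take $I$ first in $A$, then $J$ last in $B$, and then $C$ first among the rest, without increasing $f$. The stated condition is therefore equivalent to
$$(|J|-|I|)\tau\le f(C,I,J)\quad\text{for all admissible }C,I,J.\tag{4}$$

**Necessity.** Suppose a violation occurs. By Lemma 2, there is a field with clean map $m$ and $\min_B\tilde m\ge\tau\ge\max_A\tilde m$ for some $\tau$. Deficits are nonnegative and $e^{-\epsilon}P\le Q\le e^\epsilon P$, so $e^{-\epsilon}\Delta(S)\le\Delta_{\tilde m}(S)\le e^\epsilon\Delta(S)$. Equivalently,
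$$-(e^\epsilon-1)\Delta(S)\le\tilde m(S)-m(S)\le(1-e^{-\epsilon})\Delta(S).$$
It follows that $(|J|-|I|)\tau\le\tilde m(C\cup J)-\tilde m(C\cup I)\le f(C,I,J)$.

**Sufficiency.** Assume (4), and take the two-point laws
$$P=\frac{(1,\,e^\epsilon)}{1+e^\epsilon},\qquad Q=\frac{(e^\epsilon,\,1)}{1+e^\epsilon}.$$
Decomposing a vector into its level sets gives
$$\hat h(y):=h(y)-\langle y,m\rangle=\int_{\mathbb R}\Delta(\{i:y_i>t\})\,dt .$$
Given $u\in\mathbb R^n$ and $w\in\mathcal W$, put $y=(u+e^{-\epsilon}w)/(e^\epsilon-e^{-\epsilon})$. By homogeneity,
$$\Lambda(u,w)=(1-e^{-\epsilon})\,\hat h(y+w)+(e^\epsilon-1)\,\hat h(y)+\langle w,m\rangle .$$
Let $X_t=\{i:y_i+w_i>t\}$ and $Y_t=\{i:y_i>t\}$, and set
$$C_t=X_t\cap Y_t,\qquad J_t=X_t\setminus Y_t\subseteq B,\qquad I_t=Y_t\setminus X_t\subseteq A.$$
Since $w=\int(\mathbf 1_{J_t}-\mathbf 1_{I_t})\,dt$, we get
$$\Lambda(u,w)=\int f(C_t,I_t,J_t)\,dt\ \ge\ \tau\int(|J_t|-|I_t|)\,dt=\tau\sum_iw_i=0 .$$
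By Theorem 1, some field on the two points has clean map $m$ and suffers a violation. Draw the point from $P$ at $x$ and from $Q$ at every other input, and output a random ranking whose conditional mean is that field. This ranking is $(\infty,\epsilon,L)$-RDP. ∎

## Appendix C Proof of Theorem 7

(i) By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ every coordinate of $\hat m$ is within $\eta$ of its expectation. On this event the relabeled true map lies in $M$, so Theorem 1 and Lemma 6 give validity. Sorting does not increase $\ell_\infty$ distance, so every element of $M$ is within $2\eta$ of the true sorted map. Hence $\Lambda(u,w)$ increases by at most $2\eta\|u\|_1$.

(ii) With $\ell=dQ/dP$, the first term of $\Lambda$ is $\mathbb E_Ph(u+\ell w)$.

*Evaluation.* The $n$ lines $\ell\mapsto u_i+\ell w_i$ change order at no more than $\binom n2$ points. Between these points the maximizing vertex of $\Pi$ is constant. The value and a subgradient of the first term are therefore finite sums involving the $P$- and $Q$-probabilities of intervals. The second term is a linear program, since $\Pi=\{Dv:D\text{ doubly stochastic}\}$. All entries of the resulting subgradient lie in $[-1,1]$.

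*A bounded domain.* Choose $N\ge1$ with $Q(\ell>N)\le\gamma/4$. We may take $\ln N=\rho^2/2+\rho\sqrt{2\ln(4/\gamma)}$ for Gaussian noise and $\ln N=\rho$ for Laplacian noise. Let $\Lambda_N$ be $\Lambda$ with $\ell$ replaced by $\min(\ell,N)$. Since $|\langle w,y\rangle|\le1$ on $\Pi$, we have $|\Lambda-\Lambda_N|\le\gamma/4$.

Suppose two consecutive sorted entries of $u$ differ by $2N+a$ with $a>0$. Let $S$ be the set of pixels above this gap, and lower $u$ by $a$ on $S$. Throughout this change, $S$ stays on top in $u+\min(\ell,N)w$, so the first term of $\Lambda_N$ falls by exactly $aV(|S|)$. The subtracted minimum falls by at most $aV(|S|)$, because $M\subseteq\Pi$. Thus $\Lambda_N$ does not increase.

Adding a constant to all entries of $u$ leaves $\Lambda_N$ unchanged. After closing every large gap, we may therefore assume $u\in[0,2nN]^n$. It follows that the minimum of $\Lambda$ over $[0,2nN]^n\times\mathcal W$ is at most $\Gamma+\gamma/2$. On this product of a box and two simplices, the ellipsoid method reaches accuracy $\gamma/2$ with $O(n^2\ln(nN/\gamma))$ evaluations. ∎
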